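# The Price of Sharp Bounds on Continuous Treatment Effects: One Treatment Is Easy, Two Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a binary outcome, $d$ continuous treatments and a hidden confounder, and suppose that the response function and the treatment density are Lipschitz within every latent stratum. Existing bounds for this model are sharp only for a relaxation of it. We ask when the bounds of the model itself can be learned from $n$ samples, allowing a vanishing error in the endpoints and in the Lipschitz constants. Under the Lipschitz assumptions alone, they cannot be learned uniformly. If the observed densities are $s$-smooth with $s>1$ and bounded below, the minimax rate is exactly $(\log n/n)^{(s-1)/(2s+d)}$. A polynomial rate survives without overlap, under a nondegeneracy condition on the outcome. For $d=1$, a linear program of polynomial size attains these rates. For every $d\ge2$, on one fixed class without overlap, no polynomial-time procedure has a polynomial rate unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized exponential time hypothesis, the best polynomial-time rate on that class is $(\log n)^{-\Theta(1)}$.

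## 1 Introduction

When a confounder is hidden, observational data determine a range of treatment effects, and the most an analyst can report is the sharp range (Manski, 1990; Balke and Pearl, 1997). For a continuous treatment that range is trivial unless the mechanisms are restricted. Zhang (2026) restricts them directly: within each latent stratum, the mean response is $L_Y$-Lipschitz and the treatment density is $L_X$-Lipschitz. That paper shows that these assumptions imply the smooth treatment response (STR) and smooth treatment selection (STS) conditions of Kim et al. (2018), and it finds the sharp bounds under STR and STS. The next example shows how much this relaxation can lose, and why the loss is delicate to recover.

**Example 1.** Let $X\in[0,1]$ and $L_X=L_Y=1$, and let $Y$ be binary with $\mathbb E[Y\mid X]=1/2$. The target is $\mathbb E[Y_0]$, the mean outcome under $\mathrm{do}(X\gets0)$.

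Suppose first that $X$ is uniform. For $|c|\le1/3$, take two equally likely strata with densities $1\pm(x-\frac12)$ and responses $\frac12\pm c-c(x-\frac12)$. They reproduce the data and give $\mathbb E[Y_0]=(1+c)/2$. The identified set therefore contains $[1/3,2/3]$.

Now let the density of $X$ be a triangle wave $p_k$ with mean $1$, slopes $\pm1$ and period $1/k$. An average of slopes in $[-1,1]$ equals $\pm1$ only if almost all of them do. So almost every latent density equals $p_k$, there is no confounding, and the identified set is $\{1/2\}$. Yet $p_k\to1$ uniformly, and the STR and STS interval tends to $[1/8,7/8]$. $\blacksquare$

Three kinds of methods come near this problem. *Relaxations*, such as those above, are explicit but discard information. *Linear programs over response types* are sharp, but grow exponentially with the number of treatment levels (Balke and Pearl, 1997; Gunsilius, 2020). *Generative methods* search over structural models by nonconvex optimization, with asymptotic guarantees (Tan et al., 2024). To our knowledge, no convergence rate and no complexity bound was known for the sharp bounds of the Lipschitz model. App. A discusses this work further.

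We make three contributions. (1) *Learning.* An approximate fit to the data can be repaired into an exact one, even without overlap (Lem. 2). This yields a valid interval that becomes sharp at a polynomial rate, and that is computable in polynomial time for one treatment (Thm. 3). (2) *The statistical price.* Under overlap our rate is minimax optimal, logarithm included. It is the rate for estimating a derivative (Thm. 5). (3) *The computational price.* With two or more treatments, polynomial rates are NP-hard to attain (Thm. 7). The resulting gap is exponential, although the dimension and the smoothness class are fixed and the hardness assumption is a worst-case one.

| Observed law | Best rate | Polynomial time, $d=1$ | Polynomial time, $d\ge2$ |
|---|---|---|---|
| Lipschitz only | none | none | none |
| $s>1$, overlap | $(\log n/n)^{\frac{s-1}{2s+d}}$ | the same | not settled here |
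| $s>1$, no overlap | $n^{-\Theta(1)}$ | $n^{-\Theta(1)}$ | $(\log n)^{-\Theta(1)}$ (Cor. 8) |

Proofs are in App. B.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|g\|_L=\|g\|_\infty+\mathrm{Lip}(g)$. For a pair of functions we take the larger norm. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $d,s,B,\gamma,L_X,L_Y,x_0$ introduced below, which are rational in computational statements.

## 2 Lipschitz Mechanisms and Their Identified Set

A structural causal model (SCM) sets $X\gets F_X(U,\varepsilon_X)\in\mathbb X=[0,1]^d$ and $Y\gets F_Y(X,U,\varepsilon_Y)$, where $U,\varepsilon_X,\varepsilon_Y$ are independent and unobserved. The learner sees $n$ independent copies of $(X,Y)$. It must bound the average potential outcome $\tau(x_0)=\mathbb E[Y_{x_0}]$ at a query $x_0$. We use the assumptions of Zhang (2026), with $L_X,L_Y>0$ and a binary outcome.

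- **(A1)** (*Outcome.*) $Y\in\{0,1\}$.
- **(A2)** (*Response.*) Each $h_u(x)=\mathbb E[F_Y(x,u,\varepsilon_Y)]$ is $L_Y$-Lipschitz.
- **(A3)** (*Propensity.*) Given $U=u$, the treatment has an $L_X$-Lipschitz density $\pi_u$.

Write $f=(f_0,f_1)$, where $f_y$ is the density of $(X,Y=y)$. The treatment density is $p=f_0+f_1$ and the regression is $\mu=f_1/p$.

Discrete covariates are handled one value at a time. An outcome $Y\in[0,1]$ can be replaced by a Bernoulli$(Y)$ draw, which preserves $h_u,p,\mu$ and $\tau$. Our bounds are then the sharp ones given $(p,\mu)$, the same inputs that the STR and STS bounds use.

Call a pair $(\pi,h)$ a *type*, and put $h^{(1)}=h$ and $h^{(0)}=1-h$. Let $\mathcal Q_t$ be the set of probability measures on types for which $\pi$ is a $tL_X$-Lipschitz density and $h:\mathbb X\to[0,1]$ is $tL_Y$-Lipschitz. A measure $Q$ on types induces
$$f^Q_y=\int\pi h^{(y)}\,dQ,\qquad \tau^Q=\int h\,dQ .$$
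Every SCM satisfying (A1)–(A3) gives some $Q\in\mathcal Q_1$. Conversely, each $Q\in\mathcal Q_1$ defines such an SCM: draw $U=(\pi,h)\sim Q$ and $X\sim\pi$, and set $Y=1\{\varepsilon_Y\le h(X)\}$ with $\varepsilon_Y$ uniform. The identified set is therefore the interval $\Theta_1(f)$, where
$$\Theta_t(f)=\{\tau^Q(x_0):Q\in\mathcal Q_t,\ f^Q=f\}.$$

A closed interval $I$ is **$\epsilon$-sharp** if
$$\Theta_1(f)\subseteq I\subseteq\Theta_{1+\epsilon}(f)+[-\epsilon,\epsilon].\tag{1}$$
Such an interval is valid for the stated sensitivity parameters. Each of its points is within $\epsilon$ of the effect in an SCM that reproduces $f$ exactly, with constants larger by a factor of at most $1+\epsilon$. A procedure **attains rate $\epsilon_n$** on a class if, for all large $n$ and every law in the class, its output is $\epsilon_n$-sharp with probability at least $2/3$.

### 2.1 Regularity of the Observed Law

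The following conditions concern observed quantities only. Let $s\ge1$ and $B,\gamma>0$.

- **(R1)** (*Smoothness.*) $f_0$ and $f_1$ extend to nonnegative functions on $\mathbb R^d$ with $s$-Hölder norm at most $B$. This norm controls the derivatives up to order $j=\lceil s\rceil-1$ and the $(s-j)$-Hölder constants of those of order $j$.
- **(R2)** (*Nondegenerate outcome.*) $\min\{f_0,f_1\}\ge\gamma p^2$.
- **(R3)** (*Overlap.*) $p\ge\gamma$.

Let $\mathcal P_s$ be the set of laws that satisfy (R1)–(R2) and come from an SCM satisfying (A1)–(A3). Let $\mathcal P_s^+$ be the subset that also satisfies (R3).

For $s=1$ and large $B$, (R1) follows from (A1)–(A3). Condition (R2) holds for some $\gamma$ whenever $\mu$ stays away from $0$ and $1$. It allows $p$ to vanish, including at the query.

Endpoint estimates with error $\epsilon/2$, once widened by $\epsilon/2$, satisfy (1). Our lower bounds therefore apply to ordinary estimation of $\Theta_1(f)$. In the other direction, the inflation in (1) can be removed when there is overlap and the constants are conservative.

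**Proposition 1.** *Let $f\in\mathcal P_s^+$, and suppose $\Theta_{t_0}(f)\ne\varnothing$ for some $t_0<1$. Then $\Theta_{1+\epsilon}(f)\subseteq\Theta_1(f)+[-C\epsilon,C\epsilon]$, where $C$ also depends on $t_0$.*

## 3 Learning the Sharp Bounds

A learner can fit the data only approximately, and Ex. 1 shows that a fit in supremum norm is not enough. A fit in Lipschitz norm is.

Call $Q$ an **$a$-model** if it is a measure of mass at most $2$ on pairs $(\pi,h)$ satisfying
$$\pi\ge0,\quad 0\le h\le1,\quad \mathrm{Lip}(\pi)\le(1+a)L_X,\quad \mathrm{Lip}(h)\le(1+a)L_Y,\quad \Big|\int\pi-1\Big|\le a .$$
For $s>1$, put $\alpha=\min\{s-1,1\}$ and $\beta=\alpha/(1+\alpha)$.

**Lemma 2 (Repair).** *Let $s>1$, $f\in\mathcal P_s$ and $\xi\le c$. Let $Q$ be a $\xi$-model of mass one with $\|f^Q-f\|_L\le\xi$. Then there is $Q'\in\mathcal Q_{1+\epsilon}$ with $f^{Q'}=f$ and $\|\tau^{Q'}-\tau^Q\|_\infty\le\epsilon$, where $\epsilon=C\xi^{\beta/36}$. If $f\in\mathcal P_s^+$, one may take $\epsilon=C\xi$.*

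Under overlap it suffices to tilt every type by the ratio $f/f^Q$. Without overlap that ratio is uncontrolled. The proof then removes all mass from the region of low density and returns it through two new types.

### 3.1 A Linear Program

Let $G_N=\{1/N,\dots,1\}^d$. A *grid type* is a pair $\pi,h:G_N\to N^{-2}\mathbb Z$ such that

- $0\le\pi\le1+L_X\sqrt d$ and $0\le h\le1$;
- $\mathrm{Lip}(\pi)\le L_X+1/N$ and $\mathrm{Lip}(h)\le L_Y+1/N$;
- $|N^{-d}\sum_x\pi(x)-1|\le(L_X\sqrt d+1)/N$.

Set $r_n=(\log n/n)^{1/(2s+d)}$. App. B.2 gives a kernel estimator $\hat f$ with $\|\hat f-f\|_L\le C_0r_n^{s-1}$ with probability at least $1-1/n$. Let $\zeta=C_0r_n^{s-1}+C_1/N$ for a large constant $C_1$.

A probability vector $\lambda$ on grid types is *feasible* if $e_y=f_y^\lambda-\hat f_y$ satisfies
$$|e_y(x)|\le\zeta,\qquad |e_y(x)-e_y(x')|\le\zeta\|x-x'\|_1\qquad(x,x'\in G_N,\ y=0,1).\tag{2}$$
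Minimize and maximize $\tau^\lambda$, at the grid point nearest to $x_0$, over feasible $\lambda$. Let $\hat I_N$ be the resulting interval widened by $C_1/N$, or $[0,1]$ if nothing is feasible.

**Theorem 3.** *Let $s>1$, and let $n$ and $N$ be large.*

**(a)** (*Accuracy.*) *For $f\in\mathcal P_s$, with probability at least $1-1/n$, the interval $\hat I_N$ is $\epsilon$-sharp at all queries simultaneously, where*
$$\epsilon=C\big(r_n^{s-1}+N^{-\alpha/2}\big)^{\beta/36}.$$
*On $\mathcal P_s^+$ the exponent $\beta/36$ can be replaced by $1$. The same holds for every contrast $\tau(x_1)-\tau(x_0)$, with that contrast as the objective.*

**(b)** (*Time.*) *$\hat I_N$ is computable in time $\mathrm{poly}(n,N)$ if $d=1$, and in time $\mathrm{poly}(n)\exp(CN^d\log N)$ in general.*

Taking $N=\lceil n^{2/\alpha}\rceil$ gives the rate $Cr_n^{s-1}$ on $\mathcal P_s^+$ and a rate $n^{-c}$ on $\mathcal P_s$. For $d=1$ this takes polynomial time, because grid types are then the paths of a small network. Taking $N=\lceil(\log n)^{1/(d+1)}\rceil$ gives a rate $(\log n)^{-c}$ in polynomial time for every $d$.

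## 4 Optimality Analysis

Derivatives enter because the slope of the observed law constrains the level of the causal response.

**Lemma 4.** *Let $Q\in\mathcal Q_t$ and $f=f^Q$. Wherever the derivative of $f_1$ in a unit direction $v$ exists,*
$$\partial_vf_1(x)\le t\big(L_X\tau^Q(x)+L_Yp(x)\big).$$

A bump that is too small to detect can thus move the sharp bound by an amount proportional to its slope.

**Theorem 5.** *Let $d\ge1$, $s\ge1$, $L_X,L_Y>0$ and $x_0\in\mathbb X$. If $B$ is large enough and $\gamma$ small enough, there is $c>0$ such that no procedure attains the rate*
$$c\,(\log n/n)^{(s-1)/(2s+d)}$$
*on $\mathcal P_s^+$. In particular, no procedure attains a vanishing rate on $\mathcal P_1^+$.*

The relaxed bounds of Zhang (2026) are easier. Under overlap, an error $\delta$ in $(p,\mu)$ in supremum norm multiplies their selection cost by $1+O(\delta)$, and so moves their endpoints by $O(\delta)$. They can therefore be estimated at rate $r_n^{s}$, against $r_n^{s-1}$ for the sharp bounds.

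### 4.1 Hardness with Two Treatments

In the plane, the latent strata can encode a graph problem. Let $G=(V,E)$ be a finite subgraph of the triangular lattice with edge length $20$. Place it so that the origin is a lattice point outside $V$ and the coordinate vector $e_1$ is a lattice direction. Let $k\ge|V|$ be such that every vertex is within $k-20$ of the origin. Write $\mathrm{STAB}(G)$ for the convex hull of the indicator vectors of the stable (independent) sets of $G$.

**Lemma 6.** *There is an absolute constant $L_0$ with the following property. Let $d\ge2$, $s>1$, $L_X\ge L_0$ and $L_Y>0$, let $x_0$ be interior, and let $B$ be large enough and $\gamma$ small enough. For every $G$, $w\in[0,1]^V$ and $\delta\in(0,1)$, there are an explicit law $f^w$ and a number $\theta=(c\delta/k)^{\lceil s\rceil}$ such that:*

**(a)** *$f^w\in\mathcal P_s$;*

**(b)** *if $w\in\mathrm{STAB}(G)$, then $1-\theta\in\Theta_1(f^w)$;*

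**(c)** *if $\Theta_{1+\theta\delta}(f^w)$ contains a value of at least $1-\theta-\theta\delta$, then $w$ is within Euclidean distance $Ck^3\delta$ of $\mathrm{STAB}(G)$.*

The class $\mathcal P_s$ does not depend on $G$. By (a), every instance is compatible with the model, so the hardness below holds even when the assumptions are known to be true.

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, 3-SAT on $m$ variables has no bounded-error randomized algorithm running in time $O(2^{cm})$.

**Theorem 7.** *Take the parameters of Lem. 6. If a randomized polynomial-time procedure attains the rate $n^{-c}$ on $\mathcal P_s$ for some $c>0$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. Under rETH, there is $A<\infty$ such that no randomized polynomial-time procedure attains the rate $(\log n)^{-A}$.*

Thms. 3, 5 and 7 together give the dichotomy.

**Corollary 8.** *Take the parameters of Lem. 6, but allow any $d\ge1$. The best rate on $\mathcal P_s$ is $n^{-\Theta(1)}$. The best polynomial-time rate is $n^{-\Theta(1)}$ if $d=1$. Under rETH it is $(\log n)^{-\Theta(1)}$ if $d\ge2$.*

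## 5 Conclusions

Using the full strength of Lipschitz mechanisms has two costs. Statistically, the learner must estimate a derivative of the observed law. Computationally, one treatment can be handled in polynomial time, while two cannot under standard assumptions. For vector treatments, this gives a formal reason to use relaxations such as STR and STS.

Several questions remain. Our hard laws have low density near the query, and we do not know whether a fixed overlap floor restores tractability for $d\ge2$. We have not optimized the exponent without overlap or the size of the linear program. Continuous covariates, and the information that a non-binary outcome carries beyond its mean, are not treated.

## References

- Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* 92.
- Blanc, G., Koch, C., Strassle, C. and Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.
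- Boushehrian, A., Badri, M. R., Akbari, S. and Kiyavash, N. (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.
- Bresler, G., Gamarnik, D. and Shah, D. (2014). Hardness of parameter estimation in graphical models. *NeurIPS*.
- Costa, B. N. and Gunsilius, F. (2026). Partial identification with entropy regularized optimal transport. arXiv:2609.40156.
- Donoho, D. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.
- Garey, M. and Johnson, D. (1977). The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.* 32.
- Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Gunsilius, F. (2020). A path-sampling method to partially identify causal effects in instrumental variable models. arXiv:1910.09502.
- Kim, W., Kwon, K., Kwon, S. and Lee, S. (2018). The identification power of smoothness assumptions in models with counterfactual outcomes. *Quant. Econ.* 9.
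- Lee, Y. T., Sidford, A. and Vempala, S. (2018). Efficient convex optimization with membership oracles. *COLT*. Theorem numbers refer to arXiv:1706.07357.
- Manski, C. (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* 80.
- Martin, R. K., Rardin, R. and Campbell, B. (1990). Polyhedral characterization of discrete dynamic programming. *Oper. Res.* 38.
- McShane, E. (1934). Extension of range of functions. *Bull. AMS* 40.
- Pitowsky, I. (1991). Correlation polytopes: their geometry and complexity. *Math. Program.* 50.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Tamassia, R. and Tollis, I. (1989). Planar grid embedding in linear time. *IEEE Trans. Circuits Syst.* 36.
- Tan, J., Blanchet, J. and Syrgkanis, V. (2024). Consistency of neural causal partial identification. arXiv:2405.15673.
- Valiant, L. (1981). Universality considerations in VLSI circuits. *IEEE Trans. Comput.* 30.
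- Zhang, J. (2026). Sharp bounds on continuous treatment effects under unobserved confounding. arXiv:2610.33278.
- Zhang, J., Chen, J. and Bareinboim, E. (2026). Causal Gaussian processes for robust treatment effect evaluation with unobserved confounding. arXiv:2606.21809.

## A Related Work

**Smoothness bounds.** The closest work is Zhang (2026), from which we take the model. It works with the population law, and its sharpness theorems concern the larger STR and STS class of Kim et al. (2018). We study the structural class, from samples.

**Optimization over response types.** Representing an SCM as a measure on types goes back to Balke and Pearl (1997). Gunsilius (2020) and Costa and Gunsilius (2026) develop this view for continuous instrumental-variable models. Zhang, Chen and Bareinboim (2026) approximate continuous SCMs with finitely many latent states. Our network formulation uses the classical conversion of a dynamic program into a linear program (Martin et al., 1990). Lem. 2 is what turns its approximate solutions into exact SCMs.

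**Consistency under Lipschitz constraints.** Tan et al. (2024) constrain structural functions rather than latent densities. Their main theorem shows that, in the limit, neural bounds contain the true effect and lie within the bounds for a Lipschitz constant inflated by a dimension-dependent factor. Definition (1) is in this spirit. It additionally requires coverage of the whole identified set and a vanishing inflation.

**Statistical limits.** The discontinuity in Ex. 1 resembles those studied by Donoho (1988). The rate $r_n^{s-1}$, and the use of one bump at an unknown location, are classical in uniform estimation of derivatives (Stone, 1982). The new step in Thm. 5 is a family of compatible laws on which one causal bound detects that bump.

**Computational limits.** Boushehrian et al. (2026) bound from below the size of sharp analytic formulas in instrumental-variable models. Hardness of hidden-variable polytopes goes back to Pitowsky (1991). Bresler et al. (2014) derive hardness of parameter estimation by optimizing over a marginal polytope, and Blanc et al. (2025) base tradeoffs in PAC learning on NP-hardness. The number of variables or categories grows in those problems. Ours has two continuous treatments and one bit.

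## B Proofs

App. B.1 proves the repair results, App. B.2 the upper bounds, App. B.3 the minimax lower bound and App. B.4 the hardness results. Since $\mathbb X$ is convex, the Lipschitz constant of a Lipschitz function is the essential supremum of its gradient norm. We also use $\|gg'\|_L\le\|g\|_L\|g'\|_L$.

### B.1 Repairing a model

We use two operations on an $a$-model $Q$, for small $a$. Its types have $\|\pi\|_L,\|h\|_L\le C$.

*Tilting.* Given $g_0,g_1$ with $\|g_y\|_L\le a$, put $D=1+g_0h^{(0)}+g_1h^{(1)}$ and replace each type by
$$\pi'=\pi D,\qquad h'=h(1+g_1)/D\in[0,1].$$
Then $\pi'h'^{(y)}=(1+g_y)\pi h^{(y)}$ and $\|\pi'-\pi\|_L+\|h'-h\|_L\le Ca$. The result is a $Ca$-model with law $(1+g_y)f_y^Q$.

*Normalizing.* Suppose $f^Q$ has total mass one. With $m=\int\pi$, replace $\pi$ by $\pi/m$ and $dQ$ by $m\,dQ$. The law is unchanged, and the new measure has mass $\int(f_0^Q+f_1^Q)=1$. It therefore lies in $\mathcal Q_{1+Ca}$.

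Each operation changes $\tau^Q$ by at most $Ca$.

**Proof of Lem. 2.** On $\mathcal P_s^+$ we have $f_y\ge\gamma^3$, so $g_y=f_y/f_y^Q-1$ satisfies $\|g_y\|_L\le C\xi$. Tilt and normalize.

Now let $f\in\mathcal P_s$. By (R1), $0\le f_y(x)-t|\nabla f_y(x)|+Ct^{1+\alpha}$ for all $t>0$. Optimizing over $t$ gives the Glaeser-type inequality
$$|\nabla f_y|\le Cf_y^{\beta}.\tag{3}$$
Set $\rho=\xi^{1/3}$, $\omega=\rho^{\beta/2}$, $\eta=\rho/\omega$ and $\sigma=\omega^{1/6}$, so that $\xi\le\rho\le\eta\le\omega\le\sigma$. Let $Z=\{x\in\mathbb X:p(x)\le2\rho\}$. If $Z$ is empty, the cap and the cutoff below change nothing.

*Step 1: cap the densities near $Z$.* Replace $\pi$ by
$$\pi_1=\min\{\pi,\ \eta+(1+\xi)L_X\,\mathrm{dist}(\cdot,Z)\}.$$
If $z\in Z$ is nearest to $x$, then $0\le\pi(x)-\pi_1(x)\le(\pi(z)-\eta)_+$. Moreover $\int\pi(z)\,dQ\le2\rho+2\xi\le4\rho$. By Markov's inequality, for every $x$,
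$$Q\{\pi(x)\ne\pi_1(x)\}\le4\omega,\qquad \int(\pi-\pi_1)(x)\,dQ\le4\rho.\tag{4}$$
Between two points $x$ and $x'$, the increment of $(\pi-\pi_1)h^{(y)}$ is at most $C|x-x'|$. It vanishes outside a set of types of mass $8\omega$. So the law changes by at most $C\omega$ in $\|\cdot\|_L$.

Delete the types with $\int(\pi-\pi_1)>\eta$. By (4) and Fubini's theorem, their mass is at most $4\omega$. We obtain a $C\omega$-model whose law $f'$ satisfies $f'\le f^Q$ and $\|f'-f\|_L\le C\omega$.

*Step 2: cut off.* Multiply each $\pi_1$ by $\chi=\min\{1,(p/\rho-1)_+\}$, which equals $1$ off $Z$. Almost everywhere on $Z$, using (3),
$$|\nabla\chi|\le C\omega^2/\rho,\qquad \pi_1\le\eta,\qquad f'_y\le3\rho,\qquad|\nabla f'_y|\le C\omega .$$
Hence $\mathrm{Lip}(\chi\pi_1)\le L_X+C\omega$, each type loses mass at most $\eta$, and $\|(1-\chi)f'\|_L\le C\omega$.

Where $\chi>0$, (R2) gives $f_y\ge\gamma\rho^2$, so $\chi f'_y\le f_y+\xi\le(1+\rho/\gamma)f_y$. Divide the measure by $1+\rho/\gamma$. We now have a $C\omega$-model whose law $\tilde f$ satisfies
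$$\tilde f\le f,\qquad\|f-\tilde f\|_L\le C\omega=C\sigma^6 .$$

*Step 3: return the missing mass.* Let $q=\sigma^5(p-\sigma)_+$ and $g_y=q/\max\{f_y,\gamma\sigma^2\}$. Then $\|g_y\|_L\le C\sigma$, and $g_yf_y=q$ by (R2). Tilt by $-g_y$. The part of $f_y$ that is still unexplained is
$$R_y=f_y-(1-g_y)\tilde f_y=q+(1-g_y)(f_y-\tilde f_y)\ge q.$$
The density $p$ is $L_X$-Lipschitz by (A3). Therefore
$$\sigma^5(1-\sigma)\le\int R_y\le C\sigma^5,\qquad\mathrm{Lip}(R_y)\le\sigma^5L_X+C\sigma^6 .$$
For $y=0,1$, add the type $(R_y/\int R_y,\ h\equiv y)$ with weight $\int R_y$. The result is a $C\sigma$-model whose law is exactly $f$. Normalize it. Each step changed $\tau$ by at most $C\sigma=C\xi^{\beta/36}$. $\square$

**Proof of Prop. 1.** We may assume that $\epsilon$ is small. Let $Q\in\mathcal Q_{1+\epsilon}$ have law $f$. Replacing each type by $\big((\pi+\epsilon)/(1+\epsilon),\,h/(1+\epsilon)\big)$ gives $Q_1\in\mathcal Q_1$ with $\|f^{Q_1}-f\|_L\le C\epsilon$.

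For a large constant $A$, let $\eta=A\epsilon$ and $\tilde f=(f-(1-\eta)f^{Q_1})/\eta$. Then $\tilde f$ has mass one and $\|\tilde f-f\|_L\le C/A$. Take a model in $\mathcal Q_{t_0}$ with law $f$, tilt it by $\tilde f_y/f_y-1$, and normalize. This gives $Q_2\in\mathcal Q_{t_0+C/A}\subseteq\mathcal Q_1$ with law $\tilde f$.

The mixture $(1-\eta)Q_1+\eta Q_2$ lies in $\mathcal Q_1$ and has law $f$. Its effect is within $C\epsilon$ of $\tau^Q(x_0)$. $\square$

### B.2 Upper bounds

**The kernel estimator.** Let $\Omega(v)=\prod_i(v_i(1-v_i))_+^3$. Let $(q_j)$ be an orthonormal basis, in $L^2(\Omega(v)\,dv)$, of the polynomials of degree less than $s$. With $K(x,v)=\Omega(v)\sum_jq_j(x)q_j(v)$ and $r=r_n$, set
$$\hat f_y(x)=\frac1{nr^d}\sum_{i=1}^n1\{Y_i=y\}\,K\Big(x,\frac{X_i-(1-r)x}{r}\Big).$$
Its mean is $\int K(x,v)f_y((1-r)x+rv)\,dv$. This operator uses only points of $\mathbb X$ within $Cr$ of $x$, and it reproduces polynomials of degree less than $s$. Subtracting the Taylor polynomial at $x$ shows that the bias is $O(r^s)$ for the value and $O(r^{s-1})$ for the gradient.

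The gradient is an average of terms of size $O(r^{-d-1})$ and variance $O(r^{-d-2})$. Its derivatives are $O(r^{-d-2})$. Bernstein's inequality on a polynomially fine net bounds its uniform deviation by $C\sqrt{\log n/(nr^{d+2})}=Cr^{s-1}$. The value is handled in the same way. With probability at least $1-1/n$,
$$\|\hat f-f\|_\infty\le C_0r_n^s,\qquad\|\hat f-f\|_L\le C_0r_n^{s-1}.\tag{5}$$

**Proof of Thm. 3.** We work on the event (5).

*Validity.* Let $Q\in\mathcal Q_1$ have law $f$. Restrict each type to $G_N$ and round it down to $N^{-2}\mathbb Z$. The result is a grid type, and we let $\lambda$ be its distribution. On the grid, $|f_y^\lambda-f_y|\le C/N^2$. Distinct grid points are at least $1/N$ apart, so $\lambda$ satisfies (2). Its objective is within $C_1/N$ of $\tau^Q(x_0)$. Hence $\Theta_1(f)\subseteq\hat I_N$.

*Sharpness.* Let $\lambda$ be feasible. Extend each grid type to $\mathbb X$ with the same Lipschitz constants and ranges (McShane, 1934). This gives a $C/N$-model $Q_0$.

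By (2) and (5), the restriction of $f^{Q_0}-f$ to the grid has an extension $e$ with $\|e\|_L\le C\zeta$. The remainder $e'=f^{Q_0}-f-e$ is $C$-Lipschitz and vanishes on the grid, so $\|e'\|_\infty\le C/N$.

Let $b=N^{-1/2}$, let $W$ be uniform on $\mathbb X$, and put $\Phi(x)=(1-b)x+bW$. Replace each type by the random type $(\pi\circ\Phi,h\circ\Phi)$. We obtain a $Cb$-model $Q$ with $\|\tau^Q-\tau^{Q_0}\|_\infty\le Cb$. Its law is $Tf^{Q_0}$, where $Tg=\mathbb E[g\circ\Phi]$. Moreover,
$$\|Te\|_L\le\|e\|_L,\qquad\|Te'\|_L\le C\|e'\|_\infty/b,\qquad\|Tf-f\|_L\le Cb^\alpha .$$
The second bound holds because $T$ averages over a moving cube of side $b$. The third holds because $\nabla f$ is bounded and $\alpha$-Hölder.

Thus Lem. 2 applies with $\xi=C(r_n^{s-1}+N^{-\alpha/2})$. Every point of $\hat I_N$ is within $C_1/N$ of the objective of a feasible $\lambda$, so the second inclusion in (1) follows. Both arguments control the whole function $\tau$. This proves (a) for all queries and contrasts.

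*Time.* It suffices to compute $\hat f$ to precision $N^{-2}$, after enlarging $C_1$. There are at most $(CN^4)^{N^d}$ grid types, which gives the general bound.

For $d=1$, form a layered network whose nodes in layer $i$ are the possible triples
$$\Big(\pi(i/N),\ h(i/N),\ \textstyle\sum_{j\le i}\pi(j/N)\Big).$$
Arcs enforce the two Lipschitz constraints between neighbouring grid points and update the sum. The source feeds the first-layer nodes whose sum equals $\pi(1/N)$. The last layer keeps only the nodes that meet the normalization constraint.

On a line, the constraints between neighbours imply those between all pairs. So the paths of the network are exactly the grid types. Each layer has $O(N^7)$ nodes, each of out-degree $O(N^2)$.

The objective and (2) are linear in the probabilities with which $\lambda$ visits the nodes. Every $\lambda$ gives a unit flow, and every unit flow in an acyclic network is a mixture of paths. Optimizing over unit flows is therefore an equivalent linear program with $O(N^{10})$ variables. $\square$

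### B.3 The minimax lower bound

**Proof of Lem. 4.** For $x'=x+av\in\mathbb X$ with $a>0$,
$$f_1(x')-f_1(x)=\int\Big[(\pi(x')-\pi(x))h(x)+\pi(x')(h(x')-h(x))\Big]dQ\le ta\big(L_X\tau^Q(x)+L_Yp(x')\big).$$
Divide by $a$ and let $a\downarrow0$. $\square$

**Proof of Thm. 5.** By reflection, assume that the first coordinate $x_{0,1}$ of the query is at most $1/2$.

*The null law.* Fix $0<a\le1/8$ with $3a\max\{L_X,L_Y\}\le1/16$. Take a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[0,a]$ and vanishes outside $[-a,2a]$. Let $p$ be the density that depends only on $x_1$ and has $\partial_1p=L_X\varphi(x_1-x_{0,1})$. Put
$$\mu=\tfrac12+(L_Y/L_X)(p-1).$$
Then $|p-1|\le1/16$ and $|\mu-\frac12|\le1/16$. The single type $(p,\mu)$ has law $f^0=(p(1-\mu),p\mu)$, so $\mu(x_0)\in\Theta_1(f^0)$.

*Small perturbations remain compatible.* Fix a Lipschitz function $g(x_1)$ with $g=1$ on $[0,3/4]$ and $\int_0^1g=0$. For a function $\Delta$ and a small $b>0$, take two equally likely types
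$$\Big(p\pm bg,\ \ \mu+\frac{bg}{4p}+\frac{\Delta}{p}\mp\frac14\Big).$$
Their law is $(f_0^0-\Delta,\ f_1^0+\Delta)$.

Where $x_1\le3/4$, both densities have slope $L_X\varphi$, and
$$\partial_1\Big(\mu+\frac b{4p}\Big)=\varphi\cdot\Big(L_Y-\frac{bL_X}{4p^2}\Big)\in\Big[0,\ L_Y-\frac{bL_X}5\Big].$$
Where $x_1\ge3/4$, the functions $p$ and $\mu$ are constant, and the slopes that do not involve $\Delta$ are $O(b)$. So for a small fixed $b$, this model lies in $\mathcal Q_1$ whenever $\|\Delta\|_L$ is below a constant.

*The alternatives.* Let $r=r_n$, $M=\lfloor a/(2r)\rfloor$ and $z_j=x_0+2jr\,e_1$ for $1\le j\le M$. Let $\phi$ be smooth and supported in the open unit ball, with $\partial_1\phi(0)=1$. Let $f^j$ be the perturbed law with
$$\Delta_j(x)=c_0r^s\phi\big((x-z_j)/r\big).$$
The Lipschitz and $s$-Hölder norms of $\Delta_j$ are $O(c_0)$. Thus $f^0,\dots,f^M\in\mathcal P_s^+$ for small $c_0$, large $B$ and small $\gamma$.

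*Separation.* Let $\epsilon\le1$, and let $Q\in\mathcal Q_{1+\epsilon}$ have law $f^j$ with $j\ge1$. We have
$$\partial_1f_1^j(z_j)=L_X\mu(z_j)+L_Yp(z_j)+c_0r^{s-1},$$
so Lem. 4 gives $\tau^Q(z_j)\ge\mu(z_j)+c_0r^{s-1}/L_X-C\epsilon$. The function $\tau^Q$ is $(1+\epsilon)L_Y$-Lipschitz, while $\mu$ has slope exactly $L_Y$ from $x_0$ to $z_j$. Hence
$$\tau^Q(x_0)\ge\mu(x_0)+c_0r^{s-1}/L_X-C\epsilon .$$
Take $\epsilon=cr^{s-1}$ with $c$ small relative to $c_0$. The lower endpoint of an $\epsilon$-sharp interval is then at most $\mu(x_0)$ under $f^0$, and greater than $\mu(x_0)$ under every $f^j$.

*Indistinguishability.* The perturbations $f^j-f^0$ have disjoint supports and total mass zero. Also $\chi^2(f^j,f^0)\le Cc_0^2r^{2s+d}$. Therefore
$$\chi^2\Big(\frac1M\sum_{j=1}^M(f^j)^{\otimes n},\ (f^0)^{\otimes n}\Big)\le\frac{\exp(Cc_0^2nr^{2s+d})}{M}=\frac{n^{Cc_0^2}}M\longrightarrow0$$
for small $c_0$. A procedure attaining the rate $\epsilon$ would test $f^0$ against the mixture with both errors at most $1/3$. This is impossible for large $n$. $\square$

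### B.4 Hardness

**Proof of Lem. 6.** We repeatedly use one fact: if nonnegative $L$-Lipschitz functions are positive on disjoint sets, their sum is their maximum, and so is $L$-Lipschitz.

*Encoding the graph.* Place the lattice in the first two coordinates of $\mathbb R^d$, and orient the edges of $G$ arbitrarily. On an edge $e=(v,v')$, let $a_e,b_e,c_e$ be the points at distances $6,9,11$ from $v$. Let $z_v=v+10e_1$ and $z_0=e_1$.

Write $\Lambda_{z,R}(u)=(R-|u-z|)_+$ for a cone. For $w\in[0,1]^V$ and a stable set $S$, define
$$\Pi_w=\Lambda_{0,1}+\sum_{v\in V}\big[w_v\Lambda_{v,10}+(1-w_v)\Lambda_{v,9}\big],$$
$$M_w=\sum_{e=(v,v')}w_v\,\Lambda_{b_e,3}\,(\Lambda_{v,10}+\Lambda_{v',9}),\qquad H_S=\sum_{e=(v,v'):\ v\in S}\Lambda_{b_e,3}.$$

The support of $\Lambda_{b_e,3}$ lies within $4$ of the midpoint of $e$. That midpoint is at least $10$ from every other midpoint, and more than $14$ from every lattice point other than $v,v'$. Consequently:

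- $\Pi_w$ and $H_S$ are $1$-Lipschitz, and $H_S=0$ on the unit ball;
- $M_w$ is $C$-Lipschitz, and $0\le M_w\le3\Pi_w\le30$;
- $\Pi_{1_S}H_S=M_{1_S}$, because $v\in S$ forces $v'\notin S$.

Both $\Pi_w$ and $M_w$ are affine in $w$. They take the following values.

| | $0$ | $z_0,\ z_v$ | $v$ | $a_e$ | $b_e$ | $c_e$ |
|---|---|---|---|---|---|---|
| $\Pi_w$ | $1$ | $0$ | $9+w_v$ | $3+w_v$ | $w_v$ | $w_{v'}$ |
| $M_w$ | $0$ | $0$ | $0$ | $0$ | $3w_v$ | $0$ |

*The law.* Assume $x_{0,1}\le1/2$. Let $\psi(x_1)$ be the standard smooth bump density on $[3/4,1]$, and set $L_0=\mathrm{Lip}(\psi)$. Let $\kappa=\min\{1/2,L_Y/4\}$. Let $\ell=c_*/k$, where $c_*$ is a sufficiently small constant satisfying
$$c_*\le\min\{\mathrm{dist}(x_0,\partial\mathbb X),\ 1/8,\ 1/(8L_Y),\ 1/L_X\}.$$
We use the coordinates $u=(x-x_0)/\ell$. The ball $|u|\le k$ lies in $\mathbb X$ and misses the support of $\psi$.

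Let $W$ be a random vector whose density is a standard mollifier of radius $\delta$, and write $\bar g(u)=\mathbb E\,g(u+W)$. Define
$$\pi_w(x)=L_X\ell\,\bar\Pi_w(u)+(1-m_w)\psi(x),\qquad q_w(x)=L_XL_Y\ell^2\,\bar M_w(u).$$
Here $m_w\le1/2$ is the integral of the first term, and it is affine in $w$. So $\pi_w$ is an $L_X$-Lipschitz density, and $0\le q_w\le\pi_w/2$. With $\theta=(\ell\delta)^{\lceil s\rceil}$, set
$$f^w=(1-\theta-\theta\delta)\big(\kappa\psi,\,(1-\kappa)\psi\big)+\theta\,(\pi_w-q_w,\ q_w)+\theta\delta\,(0,\ \pi_w).$$

*Part (a).* Write $f_y^w=A_y\psi+g_y$, where $\kappa/2\le A_y\le1$ and $g_y\ge0$ is supported in the ball. Derivatives of $g_y$ of order $j\le\lceil s\rceil$ are at most $C\theta(\ell\delta)^{-j}\le C$. This gives (R1).

Off the ball, $f_y^w\ge\kappa p/2$, and $p$ is bounded. On the ball, $p\le2\theta\pi_w\le\theta\le\delta$ and $f_y^w\ge\delta p/4\ge p^2/4$. This gives (R2).

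Finally, $\mathrm{Lip}(g_y)\le C\theta$, so the density $f_y^w/\int f_y^w$ has Lipschitz constant at most $\max\{L_0,C\theta\}\le L_X$. The two types $(f_y^w/\int f_y^w,\ h\equiv y)$, with weights $\int f_y^w$, form a model in $\mathcal Q_1$ with law $f^w$.

*Part (b).* Write $w=\mathbb E\,1_S$ for a random stable set $S$ independent of $W$. Mix three populations:

- with weight $1-\theta-\theta\delta$, the type $\big(\psi,\ \max\{1-L_Y|x-x_0|,\,1-\kappa\}\big)$;
- with weight $\theta$, the random type $\big(L_X\ell\,\Pi_{1_S}(u+W)+(1-m_{1_S})\psi,\ \ L_Y\ell\,H_S(u+W)\big)$;
- with weight $\theta\delta$, the type $(\pi_w,\ 1)$.

This model lies in $\mathcal Q_1$. By affinity in $w$ and the identity $\Pi_{1_S}H_S=M_{1_S}$, the populations produce the three terms of $f^w$. Their responses at $x_0$ are $1$, $0$ and $1$. Hence $\tau(x_0)=1-\theta$.

*Part (c).* Let $t=1+\theta\delta$. Suppose $Q\in\mathcal Q_t$ has law $f^w$ and $\tau^Q(x_0)\ge1-\theta-\theta\delta$. Put $\nu=Q/\theta$ and $\eta=k\delta$, and rescale each type:
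$$\Pi(u)=\frac{\pi(x)}{tL_X\ell},\qquad H(u)=\frac{h(x)}{tL_Y\ell}.$$
These functions are nonnegative and $1$-Lipschitz, and $H\le Ck$. For $|u|\le k$, the definition of $f^w$ gives
$$\int\Pi(u)\,d\nu=\Pi_w(u)+O(\eta),\qquad\int\Pi(u)H(u)\,d\nu=M_w(u)+O(\eta).\tag{6}$$
We apply (6) at the points of the table.

First we bound the mass of $\mathcal A=\{h(x_0)\le1/2\}$. Since $\Pi(0)\le1+\Pi(z_0)$, every type satisfies
$$1_{\mathcal A}\le2(1-h(x_0))-\Pi(0)\big(1-2h(x_0)\big)+\Pi(z_0).$$
We have $\int(1-h(x_0))\,d\nu\le1+\delta$ and $h(x_0)\le H(0)$. Integrating gives
$$\nu(\mathcal A)\le1+O(\eta).\tag{7}$$

Next define $\sigma_v=1_{\mathcal A}\,(\Pi(v)-9)_+$. A type outside $\mathcal A$ has $h\ge1/4$ on the ball, and hence $H\ge1$ there. Thus $\int_{\mathcal A^c}\Pi(v)\,d\nu\le\int\Pi(v)H(v)\,d\nu=O(\eta)$. With (6) and (7), this yields
$$\int\sigma_v\,d\nu\ge w_v-O(\eta).\tag{8}$$

Now fix an edge $e=(v,v')$. The Lipschitz property gives $\sigma_v\le\Pi(a_e)$, $\sigma_v\le\Pi(b_e)$ and $\sigma_{v'}\le\Pi(c_e)$. So
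$$\int\sigma_v\,d\nu\le w_v+O(\eta),\qquad\int\big[\sigma_vH(a_e)+\sigma_{v'}H(c_e)\big]\,d\nu=O(\eta).$$
By (8), the nonnegative function $\Pi(b_e)-\sigma_v$ has integral $O(\eta)$. Since $H\le Ck$,
$$\int\sigma_vH(b_e)\,d\nu\ge3w_v-O(k\eta).$$
Let $D_e=3+H(a_e)-H(b_e)$. Because $|a_e-b_e|=3$ and $|b_e-c_e|=2$, we have $D_e\ge0$ and $D_e+H(c_e)\ge1$. The last two displays now give
$$\int\min\{\sigma_v,\sigma_{v'}\}\,d\nu\le\int\big[\sigma_vD_e+\sigma_{v'}H(c_e)\big]\,d\nu=O(k\eta).\tag{9}$$

Finally, set
$$\tilde\sigma_v=\Big(\sigma_v-\Pi(z_v)-\sum_{v'\sim v}\min\{\sigma_v,\sigma_{v'}\}\Big)_+ .$$
Since $\Pi(v)\le10+\Pi(z_v)$, we have $\tilde\sigma_v\le1$. On each edge, an endpoint with the smaller $\sigma$ has $\tilde\sigma=0$. Thus $\tilde\sigma\in[0,1]^V$ has stable support, so it lies in $\mathrm{STAB}(G)$. It also vanishes outside $\mathcal A$. Therefore
$$w'=\frac{\int\tilde\sigma\,d\nu}{\max\{1,\nu(\mathcal A)\}}\in\mathrm{STAB}(G).$$
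Degrees are at most six, so (6)–(9) give $w'_v\ge w_v-Ck^2\delta$. The coordinatewise minimum of $w$ and $w'$ lies in $\mathrm{STAB}(G)$ and is within $Ck^3\delta$ of $w$. $\square$

**Proof of Thm. 7.** We use three published results.

1. Computing the maximum size of a stable set is NP-hard for planar graphs of maximum degree three (Garey and Johnson, 1977).
2. Such a graph can be drawn in polynomial time on a square grid of polynomial size, with its edges as internally disjoint grid paths (Valiant, 1981; Tamassia and Tollis, 1989).
3. Let a convex body in $\mathbb R^m$ lie between known concentric balls of radii $1/\mathrm{poly}(m)$ and $\mathrm{poly}(m)$. A linear function can be maximized over it, to any fixed inverse-polynomial accuracy, in randomized polynomial time given a *weak membership oracle*. Such an oracle asserts either that a point is near the body or that it is not deep inside it. Inverse-polynomial tolerance and failure probability suffice (Lee et al., 2018, Thms. 14–15, building on Grötschel et al., 1988).

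*Passing to the triangular lattice.* Scale the drawing in (2) by four, so that every path has even length. Add the direction $(1,1)$ to $\mathbb Z^2$, which makes it a linear image of the triangular lattice.

In each path, choose one segment between neighbouring points of $4\mathbb Z^2$. If it joins $(4i,4j)$ to $(4i+4,4j)$, reroute the step from $(4i+2,4j)$ to $(4i+3,4j)$ through $(4i+3,4j+1)$. Treat vertical segments symmetrically. The new points are distinct and unused, and every path now has odd length.

Subdividing an edge twice raises the maximum size of a stable set by exactly one. So the problem is NP-hard for the graphs of Lem. 6, with $k$ polynomial in $m=|V|$. The polytope $\mathrm{STAB}(G)$ contains the standard simplex and lies in the unit cube, so (3) applies to it.

*Building the oracle.* Reject any $w\notin[0,1]^V$. Otherwise choose $\delta=1/\mathrm{poly}(k)$ so that $Ck^3\delta$ is below the required tolerance, and choose $n$ with $\epsilon_n\le\theta\delta$. Run the procedure on $n$ samples from $f^w$, and accept if its upper endpoint is at least $1-\theta$.

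Suppose the output is $\epsilon_n$-sharp. By Lem. 6(b), rejection implies $w\notin\mathrm{STAB}(G)$. By Lem. 6(c), acceptance implies that $w$ is within the tolerance of $\mathrm{STAB}(G)$.

The samples can be simulated. The law $f^w$ is $C$-Lipschitz, and numerical integration in the fixed dimension $d$ evaluates it to inverse-polynomial accuracy. A dyadic histogram within total variation $1/(100n)$ can thus be built and sampled in time $\mathrm{poly}(n,k)$. Each run then gives a correct assertion with probability above $0.6$, and a majority vote makes the failure probability as small as required.

*Conclusion.* Maximizing $\sum_vw_v$ and rounding gives the maximum size of a stable set in randomized time $\mathrm{poly}(n,k)$. We have $\theta\delta\ge k^{-C}$, where $C$ does not depend on the procedure.

If $\epsilon_n=n^{-c}$, then $n=\mathrm{poly}(k)$ suffices, and $\mathrm{NP}\subseteq\mathrm{BPP}$.

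If $\epsilon_n=(\log n)^{-A}$, then $n=\exp(O(k^{C/A}))$ suffices. Starting from 3-SAT, $k$ is polynomial in the number of variables. For a large enough constant $A$ the running time is therefore subexponential, which contradicts rETH. $\square$
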